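# Quartet-Based Learning of Hierarchical Latent Class Models: The Optimal Number of Submodels for Every Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hierarchical latent class (HLC) model can be assembled from submodels on a few observed variables. Chen and Zhang asked for the minimum number of four-variable submodels needed to discover the shallow latent variables, those adjacent to an observed variable. We determine this number, up to an absolute constant, for every individual structure and every submodel size. With $n$ observed variables and submodels of size $m$, it is $\Theta\big(\frac{n\log n}{m\log m}+\frac{\Phi}{m^2}\big)$, where $\Phi$ is an explicit sum of branch sizes. The lower bound holds even for randomized algorithms tailored to the structure. The upper bound is attained without any knowledge of the structure, and it yields the deep latent variables as well. Hence there is no structure whose shallow latent variables are substantially cheaper to discover than the whole tree. We also determine the optimal number of quartet submodels for recovering each structure when an adversary corrupts up to $pn$ of the quartets through every triple of variables. This holds for all $p<1/8$, and the threshold is sharp.

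## 1 Introduction

A hierarchical latent class (HLC) model (Zhang 2004) is a Bayesian network on a tree. Its leaves, the *manifest variables*, are observed. Its internal nodes, the *latent variables*, are not. In contrast to the usual phylogenetic setting, a latent variable may have many neighbors.

Searching directly for an HLC model is slow. Chen and Zhang (2006a) proposed to learn submodels on *quartets*, sets of four manifest variables, and to combine them. They started with the *shallow* latent variables, those with a manifest neighbor, and found them from $O(kn^2)$ correct quartet submodels. Here $n$ counts the manifest variables and $k$ the shallow latent variables. They asked for the minimum number of submodels, and they left deep latent variables and erroneous submodels for later.

A worst-case answer says little. A star needs on the order of $n^2$ quartets, a binary tree needs on the order of $n\log n$, and HLC models mix nodes of very different degrees. We therefore ask:

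> For each individual structure, how many submodels does it take to discover the shallow latent variables, and how many more to discover the deep ones?

Two numbers give the answer. Removing a latent node $H$ of degree $d(H)$ splits the manifest variables into groups of sizes $n_1(H)\ge n_2(H)\ge\cdots$. Put

$$\Phi=\sum_H\ \sum_{j=3}^{d(H)}(j-2)\,n_j(H),\qquad \Gamma=\sum_H d(H)^2 .$$

We prove the following for every structure.

1. Discovering the shallow latent variables from submodels on $m$ variables takes $\Omega\big(\frac{n\log n}{m\log m}+\frac{\Phi}{m^2}\big)$ submodels (Theorem 1).
2. One algorithm recovers the entire structure within the same bound (Theorem 2). For quartets, the answer is thus $\Theta(n\log n+\Phi)$.
3. Suppose every triple of variables lies in at most $pn$ wrongly learned quartets, for a fixed $0<p<1/8$. Then recovering the structure with failure probability $\delta$ takes $\Theta(\Phi+\Gamma\log(1/\delta))$ quartets, for $e^{-cn}\le\delta\le 1/n$ (Theorem 3).

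At $p=1/8$ the structure can be ambiguous. For the shallow latent variables alone, the threshold is $1/4$ (Proposition 3).

## 2 Related work

Reconstructing a rooted tree from its restrictions to triples of leaves goes back to Pearl and Tarsi (1986) and Kannan *et al.* (1996). A triple corresponds to a quartet with one fixed member. The closest earlier result is by Brodal *et al.* (2001). For trees of degree at most $d$, they gave an algorithm with $O(nd\log_d n)$ queries and a matching adversary bound. Bastide and Groenland (2023) proved a randomized lower bound of the same order for distance queries.

Those lower bounds concern the hardest tree of a given degree, and they require the whole tree as output. Ours applies to every tree and requires only the shallow latent variables. Our notion of optimality is the random-order instance optimality of Afshani *et al.* (2017).

Errors have mostly been studied for binary trees. Brown and Truszkowski (2013) and Emamjomeh-Zadeh and Kempe (2018) use $O(n\log n)$ queries under independent random errors. Arvanitakis *et al.* (2026) carry the latter result over to quartets. Quartet cleaning (Berry *et al.* 1999) handles adversarial errors, but it reads all quartets and tolerates $O(n^2)$ errors across an edge. Chen and Zhang (2006b) study errors in the discovery of shallow latent variables. Our error model allows $\Theta(n^4)$ adversarial errors.

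We use several known ideas: heavy paths (Sleator and Tarjan 1983), splitting a tree by a random sample (Kao *et al.* 1999), backtracking in noisy search (Feige *et al.* 1994), and self-correction (Blum *et al.* 1993) based on the dependence among the quartets of five leaves (Bandelt and Dress 1986).

## 3 HLC Structures and Problem Statement

A *structure* $\mathcal S$ is an unrooted tree with $n\ge4$ named leaves, the manifest nodes, in which every latent node has degree at least 3. These are the regular structures of Chen and Zhang. The manifest neighbors of a shallow latent node form a *sibling cluster*. To discover the shallow latent variables is to output the partition into sibling clusters.

For a set $\mathbf Q$ of manifest nodes, $\mathcal S|_{\mathbf Q}$ is the subtree spanned by $\mathbf Q$, with nodes of degree 2 suppressed. For a quartet it is either a *fork*, with one latent node, or a *dogbone* $[XY|WZ]$, in which the $X$–$Y$ path is disjoint from the $W$–$Z$ path.

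An algorithm sees $\mathcal S$ only through adaptive calls to a submodel learner `QML`. Each call names at most $m$ manifest nodes, where $4\le m\le n$. Until Section 7 we assume the following.

**Assumption 1** *Every call* `QML`$(\mathbf Q)$ *returns* $\mathcal S|_{\mathbf Q}$.

The *cost* of an algorithm on $\mathcal S$ is its expected number of calls when the names of the manifest nodes are permuted uniformly at random. The permutation prevents an algorithm from having the answer built in and merely checking it. The algorithm may still be designed for the shape of $\mathcal S$, provided it is correct on all structures. Our upper bounds hold for every naming.

The components of $\mathcal S-H$ are the *branches* of a latent node $H$. The *size* of a branch is its number of manifest nodes. With branch sizes $n_1\ge\dots\ge n_d$, the contribution of $H$ to $\Phi$ is

$$\phi(H)=\sum_{j=3}^d(j-2)n_j=\sum_{2\le i<j\le d}\min(n_i,n_j).$$

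Since $\phi(H)\ge\binom{d-1}{2}\ge d^2/9$, we have $n\le\Gamma\le9\Phi$. Logarithms are to base 2. Implied constants are absolute, except that in Section 7 they depend on $p$.

## 4 Technical Preparations

Fix a manifest node $O$. Delete it, and root the remaining tree $T$ at its neighbor. The size of a node of $T$ is the number of leaves below it. Put

$$V(T)=\sum_v\sum_{i<j}\min(c_i,c_j),$$

where $v$ ranges over internal nodes and $c_1,c_2,\dots$ are the sizes of the children of $v$. The first lemma lets us work with $V$ in place of $\Phi$.

**Lemma 1** $\Phi\le V(T)\le 2\Phi+n$.

**Proof:** The children of $H$ correspond to all its branches except the one containing $O$. The term of $H$ in $V(T)$ is therefore at least $\phi(H)$, with equality if the omitted branch has size $n_1$ or $n_2$.

Otherwise the omitted branch is smaller than $n_2$, and the term is at most $\sum_{j\ge2}(j-1)n_j\le n_2+2\phi(H)$. Such a node has more than $2n/3$ leaves below it. All such nodes thus lie on one downward path, each below the largest child of the previous one. Their second largest children have disjoint leaf sets, so the extra terms $n_2$ sum to at most $n$. □

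At each internal node, call one largest child *heavy* and the others *light*. A light child has at most half the size of its parent. Hence

$$\text{the sizes of all light children sum to at most } n\log n. \tag{1}$$

For a set $\mathbf U$ of leaves, $T|_{\mathbf U}$ denotes the rooted restriction. It can be read off from $\mathcal S|_{\mathbf U\cup\{O\}}$. A further leaf $X$ has a *place* in $T|_{\mathbf U}$, the internal node or edge where it attaches. We count an edge above the root among the edges.

The places themselves form a rooted tree. The children of a node are its downward edges, and the child of an edge is its lower end, if that is internal.

**Lemma 2** *For any place $u$, at most one quartet, which contains $O$, decides whether the place of $X$ is at or below $u$.*

**Proof:** For the top edge the answer is always yes. If $u$ is a node, take leaves $Y,Z\in\mathbf U$ below different children of $u$. The answer is yes exactly when the quartet $\{O,X,Y,Z\}$ is not $[OX|YZ]$. If $u$ is the edge from $v$ to a child, take $Y$ below that child and $Z$ below another child of $v$. The answer is yes exactly when the quartet is $[XY|OZ]$. □

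We call this decision the *test* of $u$.

Call an algorithm *valid* if, on every structure, it returns the sibling clusters with probability at least $2/3$. Two manifest variables *meet* if some call contains both. The next lemma lists calls that a valid algorithm cannot avoid.

**Lemma 3** *When a valid algorithm runs on $\mathcal S$, each of the following events has probability at least $1/3$.*

1. *A given manifest variable $X$ occurs in a call.*
2. *$X$ and $Y$ meet, where $X,Y$ are given members of one sibling cluster of size at least 4.*
3. *$X$ and $Y$ meet, where the neighbors of the given $X,Y$ are two adjacent latent nodes of degree 3.*
4. *$X$ meets another variable of $B$, or $X'$ meets another variable of $B'$. Here $B,B'$ are two branches of size at least 2 of a latent node $H$, and $X\in B$, $X'\in B'$ are given.*

**Proof:** In each case we modify $\mathcal S$, suppressing nodes of degree 2, to obtain a structure $\mathcal S'$ with different sibling clusters.

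1. Move $X$ to the middle of the pendant edge of some $Y$ such that $\{X,Y\}$ is not a sibling cluster of $\mathcal S$.
2. Attach $X$ and $Y$ to a new latent node adjacent to their old neighbor.
3. Contract the edge between the two latent nodes.
4. Detach $X$ and $X'$, and attach both directly to $H$.

Run the algorithm on $\mathcal S$ and $\mathcal S'$ with the same random bits. Unless the stated event occurs, all calls receive the same answers, and the outputs coincide. But both outputs are correct, and hence different, with probability at least $1/3$. □

## 5 Discovering Shallow Latent Variables: The Lower Bound

Fix a structure $\mathcal S$ and a valid algorithm of finite cost $q$ on $\mathcal S$. We treat the two terms of the bound in turn.

**Proposition 1** $q=\Omega\big(\frac{n\log n}{m\log m}\big)$.

**Proof:** Lemma 3(1) gives $q\ge n/(3m)$. This suffices if $n$ is bounded or $m\ge n^{1/4}$. Assume that $n$ is large and $m<n^{1/4}$. We may also assume $q\le(n\log n)/m$.

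Suppose at least $n/100$ variables lie in sibling clusters larger than $\sqrt n$. Lemma 3(2) then gives $q\binom m2=\Omega(n^{3/2})$, so $q=\Omega(n^{5/4}/m)$ and we are done. Assume the contrary.

Say that a run *flags* a pair of variables if they meet, or if they lie in a common output cluster of size at most $\sqrt n$. We claim that $\mathcal S$ has $r=\lceil n/300\rceil$ disjoint pairs of leaves, each flagged with probability at least $1/3$.

If at least $n/100$ variables lie in clusters of size between 2 and $\sqrt n$, take the pairs inside those clusters. Otherwise, fewer than $n/100$ latent nodes have two or more manifest neighbors, and more than $0.98n$ have exactly one. Consider the tree formed by the latent nodes. Each of its leaves has two or more manifest neighbors. So it has fewer than $n/100$ leaves and fewer than $n/100$ nodes of degree at least 3, and its nodes of degree 2 form fewer than $n/50$ paths. More than $0.97n$ nodes lie on these paths.

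Pair up consecutive nodes along the paths, and discard each pair containing a node with two or more manifest neighbors. More than $0.4n$ pairs remain, and their nodes have degree 3 in $\mathcal S$. Lemma 3(3), applied to their manifest neighbors, proves the claim.

Put $h=\lceil r/6\rceil$. The expected number of flagged pairs among the $r$ is at least $r/3$, so at least $h$ are flagged with probability at least $1/5$. By Markov's inequality, we can fix the random bits so that, for at least a tenth of all namings, this happens in a run of at most $10q$ calls.

A call has at most $(2m)^{2m}\le m^{3m}$ possible answers. There are therefore at most $m^{30mq}$ complete transcripts of at most $10q$ calls. Each determines a graph of flagged pairs of names, with at most $5qm^2+n^{3/2}/2\le n^{3/2}$ edges.

Fix such a graph and $h$ of our pairs of leaves. Reveal their random names pair by pair. Each pair becomes an edge with conditional probability at most $2n^{3/2}/(n/2)^2=8/\sqrt n$. A union bound gives

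$$\tfrac1{10}\le m^{30mq}\,2^r\,(8/\sqrt n)^h .$$

Taking logarithms yields $mq\log m=\Omega(n\log n)$. □

The next proposition shows that even a deep latent node forces many meetings. A variable must find a partner within its own branch, and most attempts to do so fail.

**Proposition 2** *Let $B_1,\dots,B_g$ be branches of one latent node, where $g\ge16$ and all sizes lie in $[s,2s)$ for an integer $s\ge1$. Let $M$ be the number of pairs that meet and lie in two different $B_i$. Then $\mathbb E M\ge sg^2/1344$.*

**Proof:** For $s=1$ this follows from Lemma 3(2). Let $s\ge2$. We consider only the $N\ge sg$ variables in these branches. A *crossing* is a pair of them that have met and lie in different branches. At any time in the run, a variable is

- *matched* if it has met another variable of its own branch;
- *busy* if it belongs to at least $g/16$ crossings, or its branch is touched by at least $sg/8$ crossings;
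- *fresh* if it is neither matched nor busy.

A variable is *lucky* if it becomes matched in a call such that, just before that call, it was fresh and more than $N/2$ variables were fresh. Let $a,b,\ell$ be the final numbers of matched, busy and lucky variables.

By Lemma 3(4), at most one branch contains a leaf that is matched with probability below $1/6$. Hence

$$\mathbb E a\ge(g-1)s/6\ge sg/7. \tag{2}$$

Stop the run just after the first call that leaves at most $N/2$ variables fresh, or at its end if there is no such call. At least $\min(a,N/2)\ge a/2$ variables are then not fresh, and each of them is busy or lucky. Counting the endpoints of crossings bounds $b$. Thus

$$\ell+b\ge a/2,\qquad b\le\frac{2M}{g/16}+2s\cdot\frac{2M}{sg/8}=\frac{64M}{g}. \tag{3}$$

It remains to bound $\ell$. Fix the random bits. Suppose $X$ is lucky under a naming $\sigma$. Let $B$ be its branch, and fix a variable $Y\in B$ that $X$ meets in the lucky call. Consider the moment just before that call. Say that a fresh variable $X'$, in a branch $B'$, is *exchangeable* with $X$ if

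1. $B'\ne B$;
2. $X'$ has met no variable of $B$;
3. $X$ has met no variable of $B'$.

Since $X$ is not busy, these conditions exclude at most $2s$, $sg/8$ and $2s\cdot g/16$ variables, respectively. Each of these numbers is at most $sg/8$. More than $sg/2$ variables are fresh, so at least $sg/8$ are exchangeable with $X$.

Let $\sigma'$ be the naming with $X$ and $X'$ exchanged. An earlier call that contains $X$ contains no other variable of $B\cup B'$. Its answer is therefore the same whether $X$ sits in $B$ or in $B'$. The same holds for $X'$. So all earlier answers are unchanged, and the lucky call is also made under $\sigma'$. There, $\{X,Y\}$ is a crossing.

The map $(\sigma,X,X')\mapsto(\sigma',X,Y)$ is at most $2s$-to-one, because under $\sigma'$ the variable $X'$ lies in the branch of $Y$. Each crossing gives two ordered pairs $(X,Y)$. Summing over namings and averaging over the random bits, we get

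$$\frac{sg}{8}\,\mathbb E\ell\le 2s\cdot2\,\mathbb EM,$$

that is, $\mathbb E\ell\le32\,\mathbb EM/g$. With (2) and (3), this gives $sg/14\le96\,\mathbb EM/g$. □

**Theorem 1** *For every structure $\mathcal S$ and every $4\le m\le n$, every valid algorithm has cost*

$$\Omega\Big(\frac{n\log n}{m\log m}+\frac{\Phi}{m^2}\Big)$$

*on $\mathcal S$.*

**Proof:** At each node of $T$, group the light children by size. Let $g_t$ of them have size in $[2^t,2^{t+1})$, and put $x_t=2^{t/2}g_t$. By the Cauchy–Schwarz inequality, the pairs of light children of this node contribute to $V(T)$ at most

$$\sum_{t\le u}2^{t+1}g_tg_u=2\sum_{j\ge0}2^{-j/2}\sum_t x_tx_{t+j}\le7\sum_t2^tg_t^2 .$$

By (1), the pairs involving a heavy child and the groups with $g_t<16$ contribute $O(n\log n)$ over the whole tree.

Proposition 2 applies to every other group. A pair of variables is a crossing for at most one group, since that group must belong to their lowest common ancestor. In expectation at most $\binom m2q$ pairs meet. Therefore

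$$\Phi\le V(T)=O(m^2q+n\log n).$$

Proposition 1 supplies the first term of the theorem. It also gives $n\log n=O(m^2q)$, and hence $\Phi=O(m^2q)$. □

## 6 Discovering All Latent Variables: The Algorithm

### 6.1 Quartets

The procedure in Figure 1 inserts the leaves of $T$ in random order. It finds the place of each new leaf, the *target*, by descending a search tree.

```
Procedure FindStructure:
1. Fix O. Put the other variables in random order X_1, ..., X_{n-1}.
2. Let T_2 be the tree with the two leaves X_1 and X_2.
3. For t = 3 to n-1,
4.     Build the search tree of T_{t-1} and start at its root.
5.     Until the state is terminal, move to the child containing the target.
6.     Attach X_t at the place found, obtaining T_t.
7. Return T_{n-1} with O attached to its root.
```

Figure 1: Recovering a structure from quartets.

To build the search tree, give each place a size, the number of leaves below it. Split the tree of places into *heavy paths* by following heavy children. The nodes of the search tree are sets of places, called *states*. Each has a *price*. There are three kinds.

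- **Segments.** Let $I$ be a run of consecutive places on a heavy path. The state $\langle I\rangle$ consists of $I$ and the subtrees of all light children of places in $I$. Its price is 1. If $|I|\ge2$, choose $u\in I$ so that the segments above and below $u$ each contain at most half the places of $\langle I\rangle$. The children of the state are these two segments and $\langle\{u\}\rangle$.

- **Remainders.** Let $l_1,\dots,l_e$ be the light children of a place $u$, by decreasing size. The state $R_j$ is $\langle\{u\}\rangle$ minus the subtrees of the $l_i$ with $i<2^j$. Its price is $2^j$, and $R_0=\langle\{u\}\rangle$. If $2^j>e$, then $R_j=\{u\}$ and the state is terminal. Otherwise its children are $R_{j+1}$ and the block with indices $2^j\le i<2^{j+1}$.

- **Blocks.** A block is the union of the subtrees of the $l_i$ over $2^j$ consecutive indices, ignoring indices above $e$. Its price is $2^j$. If $j\ge1$, its children are its two halves. If $j=0$, it is the segment of the whole heavy path that starts at $l_i$.

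Empty states are omitted. The root is the segment of the topmost heavy path. The construction has three properties.

(a) A nonterminal state is partitioned by its children, of which there are at most three.

(b) Membership of the target in a state of price $\pi$ is an AND or an OR of at most $2\pi$ tests or negated tests.

(c) The prices of adjacent states differ by a factor of at most 2.

By (a)–(c), the number of calls in one insertion is at most a constant times the total price of the path to the target.

**Lemma 4** *Over all insertions, the expected total price of the paths to the targets is $O(n\log n+\Phi)$.*

**Proof:** Consider the insertion of $X=X_t$. A step from a segment with $|I|\ge2$ either halves the number of places or leads to a segment with $|I|=1$. The latter happens at most once per heavy path visited. So the path contains $O(\log n)$ segments.

If the target lies under the light child $l_i$ of $u$, the remainders and blocks visited at $u$ have total price at most $4i$. If the target is $u$ itself, they have total price at most $4e+1$.

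For each ancestor $v$ of $X$ in $T_t$, count the other children of $v$ that are at least half as large as the child leading to $X$. Let $\rho(X)$ be the sum of these counts. In the two cases above, the count at $u$ is at least $i$ and at least $e$, respectively; for an edge $u$ we have $e=0$. The path thus has price $O(\log n+\rho(X))$.

Summing $\rho$ over the leaves of $T_t$ gives

$$\sum_v\ \sum_{i\ne j,\ c_j\ge c_i/2}c_i\le4V(T_t).$$

Given the leaf set of $T_t$, the leaf $X_t$ is uniform in it. Also $\mathbb EV(T_t)\le\frac{t}{n-1}V(T)$, because the expectation of a minimum is at most the minimum of the expectations. Hence $\mathbb E\rho(X_t)\le4V(T)/(n-1)$. Sum over $t$ and apply Lemma 1. □

### 6.2 Larger submodels

For $m<1875$ we simply use quartets. Otherwise let $k=\lfloor m/3\rfloor\ge625$. Every call below includes $O$.

A *task* is to compute $T|_{\mathbf U}$ for a set $\mathbf U$. Its *load* is $|\mathbf U|-1$. A task is *small* if its load is at most $k$, and small tasks are postponed to the end. We start with all leaves of $T$, and process a large task as follows.

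1. Choose a uniformly random set $\mathbf P\subset\mathbf U$ of $k$ pivots. Call `QML` on $\mathbf P$ together with $k$ other leaves at a time. This gives $T|_{\mathbf P}$ and the place of every other leaf in it.

2. For each edge of $T|_{\mathbf P}$, form a new task from the leaves placed on it and one pivot below it.

3. For each internal node $v$ of $T|_{\mathbf P}$, divide the leaves placed at $v$ into *classes* according to the child of $v$ in $T$ that they lie under. Two leaves $X,Y$ share a class exactly when $[XY|ZO]$ holds, where $Z$ is a pivot below $v$. While $N>k$ leaves remain, draw $k$ of them with replacement and compare them with all $N$, using $\lceil N/k\rceil$ calls. Remove the classes that were hit and make each a new task. The at most $k$ leaves left over form a small task together with $Z$.

The solutions of the new tasks determine $T|_{\mathbf U}$. In step 2 the solution replaces the edge, with the pivot standing for its lower end. In step 3 the solutions give the additional subtrees of $v$. The new loads sum to at most the old load.

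**Lemma 5** *If the classes at $v$ have sizes $c_i$, step 3 uses $O\big(\frac1k\sum_ic_i+\frac1{k^2}\sum_{i<j}\min(c_i,c_j)\big)$ calls at $v$ in expectation.*

**Proof:** Let $\Psi=N+\frac1k\sum_{i<j}\min(c_i,c_j)$, taken over the remaining classes. A round makes at most $2N/k$ calls. It therefore suffices to show that a round lowers $\Psi$ by at least $N/32$ in expectation.

A class of size at least $N/k$ is hit with probability at least $1/2$. If such classes hold at least half the leaves, $N$ falls by at least $N/4$ in expectation.

Otherwise the smaller classes hold at least half the leaves. Each is hit with probability at least $kc_i/(2N)$. A pair of them thus leaves the sum with probability at least $k\max(c_i,c_j)/(2N)$. Summing over the smaller classes, the expected fall is at least

$$\frac1{2N}\sum_{i<j}c_ic_j\ge\frac1{4N}\cdot\frac N2\Big(\frac N2-\frac Nk\Big)\ge\frac N{32}.\qquad\square$$

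**Lemma 6** *The expected total load of all large tasks is at most $8n\log n/\log k$.*

**Proof:** Consider a large task with $N$ leaves and load $z=N-1$. List the leaves in a depth-first order of $T|_{\mathbf U}$. A class is an interval without pivots. The leaves placed on an edge form at most two such intervals.

Cut the list into at most $\sqrt k$ intervals of length $h=\lceil N/\sqrt k\rceil$ and a shorter final piece. With probability at least $1-\sqrt k\,e^{-\sqrt k}\ge1/2$, each interval of length $h$ contains a pivot. In that case every new large task has load at most

$$4(h-1)\le4N/\sqrt k\le zk^{-1/4}.$$

Now consider the sum of $z\log z$ over the pending large tasks. It starts below $n\log n$ and never increases. Processing a task of load $z$ lowers it by at least $\frac18z\log k$ in expectation. □

We can now combine the two cases.

**Theorem 2** *Under Assumption 1, a randomized polynomial-time algorithm always returns $\mathcal S$. For every structure and every $4\le m\le n$, its expected number of calls is*

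$$O\Big(\frac{n\log n}{m\log m}+\frac{\Phi}{m^2}\Big).$$

**Proof:** For $m<1875$, apply Lemma 4. For larger $m$, note that the trees of the new large tasks share no internal node with each other or with $T|_{\mathbf P}$. So step 3 is performed at most once for each node of $T$, and its classes lie under distinct children of that node. By Lemmas 5 and 6, the large tasks use

$$O\Big(\frac{n\log n}{k\log k}+\frac{V(T)}{k^2}\Big)$$

calls in expectation. The small tasks of positive load have at most $2n$ leaves in total, so they can be packed into $O(n/k)$ calls. Lemma 1 completes the proof. □

## 7 Erroneous Quartet Submodels

We return to quartets and replace Assumption 1 by a weaker one.

**Assumption 2** `QML` *is a fixed function on quartets. Every triple of manifest nodes lies in at most $pn$ quartets on which it is wrong.*

An adversary chooses both the wrong quartets and the answers given for them, and repeating a call does not help. For large $n$, independent errors at any fixed rate below $p$ satisfy the assumption with high probability.

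The first step turns these errors into random ones.

**Lemma 7** *For any quartet $\mathbf Q$, at most four calls produce $\mathcal S|_{\mathbf Q}$ with probability at least $1-4p$.*

**Proof:** Draw a manifest node $W$ uniformly. If $W\in\mathbf Q$, return `QML`$(\mathbf Q)$. Otherwise, call `QML` on the four quartets formed by $W$ and a triple of $\mathbf Q$. If the answers are right, they determine $\mathcal S|_{\mathbf Q\cup\{W\}}$, by Lemma 2 with $O=W$.

If `QML` is right on $\mathbf Q$, at most $4pn$ choices of $W$ fail. If it is wrong on $\mathbf Q$, at most $4+4(pn-1)=4pn$ choices fail. □

Let $p<1/8$. By a majority vote, any test can now be performed with $O(1)$ calls and error probability at most $1/41$, independently of the past.

**Lemma 8** *An AND or an OR of $s$ tests or negated tests can be decided with error probability at most $1/40$, using $O(s)$ calls in expectation.*

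**Proof:** By symmetry, consider an OR. Take the tests in turn. Repeat each until its number of yes answers minus its number of no answers reaches $-1$ or $s$. Answer yes as soon as some count reaches $s$, and answer no if none does.

By the gambler's ruin bound, a false test reaches $s$ with probability at most $40^{-s}$, and a true test reaches $-1$ with probability at most $1/40$. The error probability is thus at most $\max(s40^{-s},1/40)=1/40$. In expectation, a false test takes $O(1)$ repetitions, a true test takes $O(s)$, and $O(1)$ true tests are examined. □

**Theorem 3** *Fix $0<p<1/8$ and let $0<\delta\le1/n$.*

1. *Under Assumption 2, an algorithm returns $\mathcal S$ with probability at least $1-\delta$, using $O(\Phi+\Gamma\log(1/\delta))$ calls in expectation.*
2. *There is $c>0$, depending only on $p$, such that the following holds for large $n$ and $\delta\ge e^{-cn}$. Any algorithm that succeeds with probability $1-\delta$ whenever Assumption 2 holds has cost $\Omega(\Phi+\Gamma\log(1/\delta))$ on every structure, even when* `QML` *makes no error.*

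**Proof:** (1) We change Line 5 of `FindStructure`. Below each terminal state, append a chain of $K$ copies of it, where $K$ is a sufficiently large constant multiple of $\log(n/\delta)$. The *goal* is the end of the target's chain.

Walk from the root as follows. Use Lemma 8 to decide whether the target lies in the current state and in each of its children. If the current state is rejected and is not the root, move to its parent. Otherwise move to an accepted child, or to any child if none is accepted. Stop at the end of any chain. By (a), each step moves toward the goal with probability at least $0.9$.

For a state $\sigma$, let $G(\sigma)$ be the total price of the path from $\sigma$ to the goal, excluding the goal. Consider a step from a state of price $\pi$. If it goes toward the goal, $G$ falls by $\pi$. If not, $G$ rises by at most $2\pi$, by (c). So $G$ falls by at least $0.7\pi$ in expectation, while the step makes $O(\pi)$ calls in expectation. The expected numbers of steps and of calls are therefore $O(G(\text{root}))$.

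Let $D$ be the distance of the walk from the path between the root and the goal. While $D>0$, the quantity $9^D$ is a supermartingale. An excursion from that path thus reaches the end of a wrong chain with probability at most $9^{1-K}$. Since $G(\text{root})=O(nK)$, an insertion into a correct tree fails with probability $O(nK9^{-K})$. We choose $K$ to make this at most $\delta/n^4$.

Suppose a target has $e$ light children. Its chain then has total price $O(K(e+1))$. If $e>0$, the target is a node with $e+1$ children, and the insertion gives it one more. The values $e+1$ therefore sum to at most $n+\Gamma$ over the correct insertions. By Lemma 4, the insertions into correct trees use $O(n\log n+\Phi+K\Gamma)$ calls in expectation. This is the claimed bound, since $\Gamma\ge n$ and $\delta\le1/n$.

It remains to bound the calls made after a wrong insertion. The algorithm stores all answers, so it never makes more than $n^4$ calls. A wrong insertion occurs with probability at most $\delta/n^3$. This adds at most 1 to the expectation.

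(2) The term $\Phi$ comes from Theorem 1. For the other term, consider two kinds of alternatives $\mathcal S'$ to $\mathcal S$. The first contracts an edge between two latent nodes. The second gathers two branches of a latent node of degree at least 4 under a new latent neighbor. There are at least $\Gamma/18$ alternatives.

An alternative of the first kind changes only dogbones whose middle path is the contracted edge. One of the second kind changes only forks centered at the given node with a member in each of the two branches. So each quartet is changed by at most six alternatives.

Fix $\mathcal S'$, and let $\mathcal E$ be the set of quartets it changes. Put

$$h=\Big\lfloor\frac{\log(1/(16\delta))}{\log(2/p)}\Big\rfloor .$$

Then $h=\Omega(\log(1/\delta))$, and $h\le pn/4$ if $c$ is small. Suppose that, on $\mathcal S$ without errors, the algorithm calls at most $h$ members of $\mathcal E$ with probability at least $1/2$. With probability at least $1/4$, it does so and also outputs $\mathcal S$.

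Now let $\mathcal S'$ be the true structure. Answer each member of $\mathcal E$ as in $\mathcal S$ with probability $p/2$, independently, and give correct answers otherwise. Each of the runs just described is reproduced with probability at least $(p/2)^h\ge16\delta$. Given this, Assumption 2 holds with probability at least $1/2$, by a Chernoff bound and a union bound over triples. So the probability that Assumption 2 holds and the algorithm fails is at least $2\delta$, a contradiction.

The expected number of calls in $\mathcal E$ is thus at least $h/2$. Summing over the alternatives gives a cost of at least $\Gamma h/216$. □

The last result shows that the restriction on $p$ is necessary, and that shallow latent variables tolerate twice as many errors.

**Proposition 3** *Under Assumption 2:*

1. *If $p=1/8$ and $8\mid n$, the answers of* `QML` *need not determine the structure.*
2. *If $pn<n/4-1/2$, they determine the sibling clusters. If $p=1/4$ and $4\mid n$, they need not.*

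**Proof:** (1) Take two different dogbones, and replace each of the four leaves by a latent node with $n/4$ manifest neighbors. The two structures differ exactly on the quartets with one member in each cluster. Color half of each cluster 0 and the other half 1. Answer according to the first structure when the colors in the quartet have even sum, and according to the second otherwise. For either structure, each triple lies in at most $n/8$ wrong quartets.

(2) If $X,Y$ are siblings, no dogbone separates them. So for each $Z$, at most $pn$ answers through the triple $\{X,Y,Z\}$ separate them. If they are not siblings, an edge between two latent nodes lies on the path joining them. Take a third node $Z$ on the smaller side of this edge. At least $n/2-1$ quartets through $\{X,Y,Z\}$ are dogbones separating $X$ from $Y$, and more than $pn$ of them are answered correctly. The two cases can thus be told apart.

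For $p=1/4$, compare the star with the structure that has two adjacent latent nodes, each with $n/2$ manifest neighbors. They differ exactly on the quartets with two members on each side. The coloring rule from (1) gives at most $n/4$ wrong quartets per triple for either structure. □

## 8 An Example

Take $k\ge3$ sibling clusters, each of size $s=n/k\ge2$. Join their latent nodes either through a binary tree of deep latent nodes or through a single deep hub.

Each shallow latent node contributes $\binom s2$ to $\Phi$. The binary tree contributes at most $n\log n$, by (1). The hub contributes $s\binom{k-1}2$. The optimal numbers of quartets are therefore as follows.

| Deep part | Correct quartets | Erroneous quartets, $\delta=1/n$ |
|---|---|---|
| Binary tree | $\Theta(n^2/k+n\log n)$ | $\Theta((n^2/k)\log n)$ |
| Hub | $\Theta(n^2/k+nk)$ | $\Theta(nk+(n^2/k+k^2)\log n)$ |

For $k=\sqrt n$, both structures take $\Theta(n^{3/2})$ correct quartets, against the earlier bound $O(kn^2)=O(n^{5/2})$. For $k=n/2$, discovering the same sibling pairs takes $\Theta(n\log n)$ quartets in the first structure and $\Theta(n^2)$ in the second. The deep part sets the cost even when the algorithm is not asked to output it.

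The maximum degree does not determine the cost either. A structure with one sibling cluster of size $\sqrt n$, and otherwise binary, takes $\Theta(n\log n)$ quartets. The worst-case bound for its degree is $\Theta(n^{3/2})$.

## 9 Conclusions

We have determined, up to a constant factor, how many submodels each HLC structure requires. The number is the same for the shallow latent variables as for the whole tree. For quartets, a constant fraction of adversarial errors adds $\Theta(\Gamma\log(1/\delta))$ calls to the cost of recovering the tree.

Our results count calls to a submodel learner. They do not say how much data that learner needs in order to satisfy Assumption 2. We also leave open the optimal number of calls for discovering the sibling clusters alone in the presence of errors, in particular for $1/8\le p<1/4$.
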